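# AN ELEMENTARY PROOF OF THE REGRET BOUND FOR PROXY MATRIX-BASED CONTEXTUAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When confounders are visible only through noisy proxies, one can estimate them by matrix completion and pass the estimates to a nearest-neighbor decision rule. The existing regret bound for this procedure is derived from a uniform nearest-neighbor theorem, a matrix completion theorem and a singular subspace perturbation theorem. We give a short, self-contained proof that invokes none of them. It compares estimated and true distances on average over $k$ neighbors, so the triangle inequality is the only matrix estimate required. The printed theorem omits two conditions on which its proof relies: a normalization of the confounder matrix and an upper limit on $k$. We show that it is false without either one. With them, we prove it at the stated rate for every admissible sample size and confidence level, and show that its matrix completion term can be deleted.

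## 1 INTRODUCTION

Historical prices, treatments and interest rates are often chosen in response to factors that also drive the outcomes. A decision-maker who learns from such records must adjust for these *confounders*, but may observe only noisy and incomplete *proxy features*. The paper *A Proxy Matrix-Based Framework for Contextual Stochastic Optimization under Confounding Effect* (Anonymous, n.d.), hereafter *the source*, handles this in two steps. It estimates the confounders by exponential family matrix completion and then applies the weighted sample average approximation (wSAA) of Bertsimas & Kallus (2020). Its main result, Theorem 4, bounds the regret of the resulting PMFI-model.

The source proves that theorem by passing through an intermediate problem posed in the estimated confounders. It bounds the regret of that problem with four lemmas modeled on Bertsimas & McCord (2019), the central one stated without proof. To return to the true confounders, it combines Corollary 1 of Gunasekar et al. (2014), a Procrustes inequality and the theorem of Wedin (1972). Kallus et al. (2018) earlier used completion and subspace recovery for treatment effects.

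Several ingredients of our proof are established. Conditioning on the design and taking a union bound over neighbor sets appear in Kpotufe (2011) and Jiang (2019); the latter counts these sets with bisecting hyperplanes. Covering the decision set and bounding regret by twice the uniform error are standard, and are used by Bertsimas & McCord (2019). That nearest neighbors minimize total distance is used computationally by Sun & Yu (2026). The closest analysis is that of Otero & Demeulemeester (2026), who bound the wSAA error by a weighted radius, the largest error in a learned distance, and a sampling term. They fit the distance on an independent sample, and their weights do not depend on the decision. Here the weights do depend on it, and we use the *average* distance error over $k$ points, which a Frobenius norm controls. We make two contributions:

- We prove the source's regret bound from one net, three elementary tail bounds and Cauchy–Schwarz. No recovery guarantee for the completed matrix is needed, and the estimated confounders need not be independent.

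- We identify two conditions that the source uses without stating, and give a counterexample to the printed theorem for each. Thus we prove the theorem as its original proof interprets it; the unqualified statement cannot be proved.

## 2 CONTEXTUAL OPTIMIZATION WITH PROXY FEATURES

### 2.1 MODEL AND REGRET

A decision $q\in\mathbb Q$ earns utility $\pi(q;y)$. The law of $y$ depends on the decision and on confounders in $\mathbb R^m$. Write
$$f(u,s;q)=\mathbb E[\pi(q;\mathbf y)\mid \mathbf x=u,\ \mathbf q=s],\qquad F_u(q)=f(u,q;q).$$
The current confounder vector $x$ is fixed. The regret of a decision $\hat q$ is
$$\mathcal R_3=\max_{q\in\mathbb Q}F_x(q)-F_x(\hat q).$$

Let $(x_i,q_i,y_i)_{i\le n}$ be the history and put $N=n+1$. The matrix $X\in\mathbb R^{N\times m}$ has rows $x_1,\dots,x_n,x$. The proxies $Z\in\mathbb R^{N\times b}$ are drawn entrywise from a natural exponential family with log-partition function $G$ and parameter matrix $A=XV$ of rank $r$. They are observed on an index set $\Omega$. Vector norms are Euclidean.

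**Assumption 1 (Sampling)** *The historical triples are independent and share the conditional law of $\mathbf y$ given $(\mathbf x,\mathbf q)$. Given $X$, the pair $(Z,\Omega)$ is independent of the decisions and outcomes.*

This is the source's data model, with i.i.d. sampling relaxed to independence. In particular, $X$ may be deterministic.

**Assumption 2 (Utility and Overlap)** *(i) $\mathbb Q\subset[0,1]^p$ is compact. (ii) $\pi(\cdot\,;y)$ is $L(y)$-Lipschitz and $\mathbb E[L(\mathbf y)\mid\mathbf x,\mathbf q]\le L_1$. (iii) Each $f(\cdot,\cdot\,;q)$ is $L_2$-Lipschitz. (iv) For some $g>0$ and $d=p+\ell$, where $\ell\in\{m,b\}$,*
$$\frac1n\sum_{i=1}^n\mathbb P\{\|(x_i,q_i)-(x,q)\|\le\epsilon\}\ge\min\{1,g\epsilon^d\}\qquad(q\in\mathbb Q,\ \epsilon>0).$$
*(v) For each $q$, conditionally on $(\mathbf x,\mathbf q)$, the centered utility $\pi(q;\mathbf y)-f(\mathbf x,\mathbf q;q)$ is sub-Gaussian with variance proxy $\sigma_1^2>0$.*

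This is the part of the source's Assumption 2 that concerns the true confounders. In (iv) we cap the probability at one and, as the source's proof does, take $\{x\}\times\mathbb Q$ to lie in the support. The source states its bound with $\ell=b$ and derives it with $\ell=m$. We cover both.

### 2.2 THE TWO-STEP DECISION RULE

***Step 1. Estimating the confounders.*** Let $\hat A$ solve
$$\min_{\|M\|_{\max}\le\gamma_0/\sqrt{Nb}}\ -\frac{Nb}{|\Omega|}\sum_{(i,j)\in\Omega}\log\mathbb P(Z_{ij}\mid M_{ij})+\lambda\|M\|_\star. \tag{1}$$
Its leading $\hat r\le\operatorname{rank}\hat A$ left singular vectors form the orthonormal columns of $\hat X$. The rows of $\hat X$ are $\hat x_1,\dots,\hat x_n,\hat x$.

***Step 2. Choosing the decision.*** Let $k=\lceil cn^\gamma\rceil\le n$, with $c>0$ and $0<\gamma<1$. Let $S(q)$ index the $k$ points $(\hat x_i,q_i)$ nearest to $(\hat x,q)$. Ties are broken by index, so that the weights sum to one. The decision $\hat q$ is a maximizer, assumed to exist as in the source, of
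$$[\text{PMFI-model}]\qquad \hat F(q)=\frac1k\sum_{i\in S(q)}\pi(q;y_i).$$

## 3 THE REGRET BOUND AND ITS IMPLICIT CONDITIONS

Put $\mathcal R_1(\hat x)=\sup_qF_{\hat x}(q)-F_{\hat x}(\hat q)$. The source's Theorem 4 first asserts
$$\mathcal R_3\le\mathcal R_1(\hat x)+2\sup_{q\in\mathbb Q}|F_x(q)-F_{\hat x}(q)|. \tag{2}$$
For $\hat r=m$ and $n\ge2p+2m$, it then asserts
$$\mathbb P\{\mathcal R_3\le\xi_{\alpha,p,b}+\varphi_{b,r}\}\ge1-\alpha-c_2b^{-c_3}. \tag{3}$$
Here $\xi_{\alpha,p,\ell}=\max\{\xi',\xi''\}$, where
$$\xi'=C_1n^{-\frac1{2d}}\Big(\frac{2p+\ell}{2d}\log n+C_2\Big)^{\frac1{2d}},\qquad 
\xi''=C_3n^{-\frac\gamma2}\Big(\sqrt{\frac{4d+\gamma p}{2}\log n}+C_4\Big),$$
and, with $\alpha_{sp}(A)=\sqrt{Nb}\,\|A\|_{\max}/\|A\|_F$,
$$\varphi_{b,r}=\frac{c_4c_5\,\alpha_{sp}(A)\,\sigma_{\max}(A)\,\sigma_2\,e^{2\eta\|A\|_{\max}}}{\sigma_{\min}(\hat A)}\sqrt{\frac{r^5b^2\log b}{|\Omega|}}.$$

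The source also imposes what we call the *completion hypotheses*:

- $G''(u)\ge e^{-\eta|u|}$, and the proxy noise is sub-Gaussian with variance proxy $\sigma_2^2$.
- $r=o(n)$, and $\alpha_{sp}(A)$ and $\sigma_{\max}(A)$ are bounded.
- $\Omega$ is sampled uniformly, $|\Omega|>c_0rb\log b$, and $\lambda=2c_1\sigma_2\sqrt{Nb}\sqrt{rb\log b/|\Omega|}$.

***Normalization.*** The source's proof uses $\min_B\|\hat X-XB\|_F\le\sqrt2\|\sin\angle(X,\hat X)\|_F$, with $B$ ranging over orthogonal matrices. This inequality is for matrices with orthonormal columns, so the proof takes $X^\top X=I_m$. We need only the weaker condition (i) below. Condition (ii) is the source's Assumption 4(iv) with its constant named.

**Assumption 3 (Matrix Scale)** *We have $\hat r=m$, and (i) $\|X\|_F^2\le m$; (ii) $\|\hat x-x\|^2\le\frac\kappa n\min_B\|\hat X-XB\|_F^2$.*

***Number of neighbors.*** The source's Lemma 2 is stated for deviations of at least $2L_2((k-1)/(ng))^{1/d}$ and is applied to the deviation $\xi_{\alpha,p,\ell}/4$. Its use therefore requires
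$$\beta:=8L_2\Big(\frac{k-1}{ng}\Big)^{1/d}\le\xi_{\alpha,p,\ell}. \tag{4}$$

***Constants.*** We keep the source's leading constants
$$C_1=16L_2(2g^2)^{-1/(2d)},\qquad C_3=8\sqrt2\,\sigma_1/\sqrt c,$$
restoring the factor $c$ that its calculation sets to one. The printed lower-order constants are not always defined: $C_2$ contains the deviation being solved for, and $C_4$ contains the square root of a possibly negative logarithm. We allow any values satisfying
$$C_2\ge t_0+c^2,\qquad C_4\ge\sqrt{t_0}+\frac{2L_1+2L_2(1+\sqrt\kappa)\sqrt m}{\sigma_1},\qquad t_0:=p\log\frac{2\sqrt p}{\alpha}+\log\frac6\alpha. \tag{5}$$

## 4 THEORETICAL GUARANTEE

Step 1 enters the analysis only through the average distortion
$$\Delta=\max_{S\subset[n],\ |S|=k}\ \frac1k\sum_{i\in S}\Big|\,\|\hat x_i-\hat x\|-\|x_i-x\|\,\Big|.$$

**Theorem 1 (Regret Bound for Any Estimated Confounders)** *Let Assumptions 1 and 2 hold, and let $\hat X$ be any function of $(Z,\Omega)$. For $\alpha\in(0,1)$, put*
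$$t=p\log n+t_0,\qquad h=\Big(\frac{k-1}{ng}\Big)^{\frac1d}+\Big(\frac{t}{2ng^2}\Big)^{\frac1{2d}}.$$
*With probability at least $1-\alpha$,*
$$\mathcal R_3\le2L_2\Big(h+\frac1n+2\Delta\Big)+2\sigma_1\sqrt{\frac{6p\log n+2t_0}{k}}+\frac{6L_1}{k}. \tag{6}$$

Theorem 1 requires neither implicit condition. Under Assumption 3, both $X$ and $\hat X$ have Frobenius norm at most $\sqrt m$. This makes $\Delta=\mathcal O(k^{-1/2})$, below the order of the sampling term, and gives the main result.

**Theorem 2 (Regret of the PMFI Decision)** *Inequality (2) always holds. Under Assumptions 1–3, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\mathcal R_3\le\tfrac34\,\xi_{\alpha,p,\ell}+\tfrac14\,\beta. \tag{7}$$
*Hence, under (4), we have $\mathbb P\{\mathcal R_3\le\xi_{\alpha,p,\ell}\}\ge1-\alpha$, which for $\ell=b$ implies (3). Condition (4) is automatic when $\gamma\le1/2$.*

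Theorem 2 removes $\varphi_{b,r}$, the failure probability $c_2b^{-c_3}$ and all the completion hypotheses. Assumption 3 is used pathwise, so if it fails with probability $\alpha'$, one adds $\alpha'$ to $\alpha$.

In (5), the distortion is absorbed by the lower-order constant $C_4$. For i.i.d. samples it can instead be charged to $\varphi_{b,r}$, which reproduces the source's division of the error.

**Proposition 1 (The Original Two-Term Form)** *Let Assumptions 1 and 2, condition (4) and the completion hypotheses hold, with an i.i.d. history, $\hat r=m$, $b\ge2$, $n\ge3$, and $\|X\|_F^2\le m$ almost surely. Suppose $\gamma_0\le K\alpha_{sp}(A)\|A\|_F$ and $c_4c_5\ge10KL_2$. Then $\mathcal R_3\le\xi_{\alpha,p,\ell}+\varphi_{b,r}$ with probability at least $1-\alpha$, even if the $L_2$ term is deleted from (5).*

The source leaves $\gamma_0$ unspecified. The relative-error bound that it quotes is stated for $\gamma_0=\alpha_{sp}(A)\|A\|_F$, that is, $K=1$ (Gunasekar et al., 2014, Remark 1).

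These results also show a limitation of (3). Normalized confounders typically have size $\sqrt{m/n}$, so for fixed $L_2$ their influence on utility vanishes. Convergence of (3) is therefore not evidence that they have been recovered. At other scales, (6) is the informative statement.

## 5 COUNTEREXAMPLES

Neither implicit condition can be discarded. Below, $c_2$ and $c_3$ are fixed. The other constants in (3) may depend on $\alpha$, the dimensions and the constants in the assumptions, but not on $n$.

**Proposition 2 (Necessity of the Implicit Conditions)** *For every $b\ge2$, there are instances with $p=1$ and $m=r=\hat r=b$ having the following properties. Assumptions 1 and 2 hold with constants independent of $n$. Assumption 3(ii) and the completion hypotheses hold with fixed constants and probability tending to one. Moreover:*

*(a) Without Assumption 3(i), for any $\gamma$, one can have $\mathcal R_3=1$ with probability at least $1/2-o(1)$, while $\xi_{\alpha,p,b}+\varphi_{b,r}\to0$ in probability.*

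*(b) With Assumption 3(i), for any $\gamma>1/2$, one can have $\mathcal R_3$ of order $\beta$ with probability tending to one, while $(\xi_{\alpha,p,b}+\varphi_{b,r})/\beta\to0$ in probability.*

Take $\alpha=1/8$ and $b$ so large that $c_2b^{-c_3}\le1/8$. Each part then contradicts (3) for large $n$. Part (b) also shows that the term $\beta$ in (7) has the correct order.

## 6 CONCLUSION

The PMFI regret bound follows from a direct nearest-neighbor argument in the true confounders. Averaging the distance errors over $k$ neighbors makes matrix completion theory and subspace perturbation unnecessary. The two conditions left implicit in the original proof are needed, and Theorem 1 gives a bound that remains valid without them.

## REFERENCES

Anonymous. A proxy matrix-based framework for contextual stochastic optimization under confounding effect. Manuscript, n.d.

D. Bertsimas and N. Kallus. From predictive to prescriptive analytics. *Management Science*, 66(3), 2020.

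D. Bertsimas and C. McCord. From predictions to prescriptions in multistage optimization problems. arXiv:1904.11637, 2019.

S. Gunasekar, P. Ravikumar, and J. Ghosh. Exponential family matrix completion under structural constraints. *ICML*, 2014. arXiv:1509.04397.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

H. Jiang. Non-asymptotic uniform rates of consistency for $k$-NN regression. *AAAI*, 2019. arXiv:1707.06261.

N. Kallus, X. Mao, and M. Udell. Causal inference with noisy and missing covariates via matrix factorization. *NeurIPS*, 2018. arXiv:1806.00811.

S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. *NeurIPS*, 2011. arXiv:1110.4300.

R. Otero and E. Demeulemeester. Contextual stochastic optimization using learned feature representations. arXiv:2611.36592, 2026.

H. Sun and X. Yu. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714, 2026.

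P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 12, 1972.

## APPENDIX

## A PROOFS

Section A.1 is the entire proof of the main result. Besides Markov's inequality, it uses two standard tail bounds:

- A sum $W$ of $n$ independent indicators satisfies $\mathbb P\{W\le\mathbb EW-\sqrt{nu/2}\}\le e^{-u}$ (Hoeffding, 1963).
- An average of $k$ independent centered sub-Gaussian variables with variance proxy $\sigma^2$ exceeds $\sigma\sqrt{2u/k}$ in absolute value with probability at most $2e^{-u}$.

### A.1 PROOF OF THE THEOREMS IN SECTION 4

*Proof of Theorem 1.* We first count the neighbor sets.

**Lemma 1** *For fixed data, $S(q)$ takes at most $n^{2p}$ values.*

*Proof of Lemma 1.* Differences of squared distances to $(\hat x,q)$ are affine in $q$. Hence the signs, in $\{-,0,+\}$, of $H=\binom n2$ affine functions determine $S(q)$.

Let $M(H,p)$ be the largest possible number of sign patterns of $H$ affine functions on $\mathbb R^p$. Each pattern occupies a convex cell. A new nonconstant function splits only cells that meet its zero hyperplane, each into at most three parts. Thus
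$$M(H,p)\le M(H-1,p)+2M(H-1,p-1),\qquad M(0,p)=M(H,0)=1.$$
Induction gives $M(H,p)\le(2H+1)^p\le n^{2p}$. $\square$

Divide $[0,1]^p$ into $\lceil n\sqrt p/\alpha\rceil^p$ equal cubes, and choose a point of $\mathbb Q$ in each cube that meets $\mathbb Q$. This gives an $(\alpha/n)$-net $\mathcal N$ with $|\mathcal N|\le\alpha e^t/6$. Put $e_i(q)=\pi(q;y_i)-f(x_i,q_i;q)$, and consider three events.

**(E1)** *For every $q'\in\mathcal N$, at least $k$ points $(x_i,q_i)$ lie within $h$ of $(x,q')$.*

If $gh^d\ge1$, this holds almost surely. Otherwise each count has mean at least $ngh^d\ge k-1+\sqrt{nt/2}$. So (E1) fails with probability at most $|\mathcal N|e^{-t}\le\alpha/6$.

**(E2)** *For every $q\in\mathbb Q$ and $q'\in\mathcal N$,*
$$\Big|\frac1k\sum_{i\in S(q)}e_i(q')\Big|\le\nu:=\sigma_1\sqrt{\frac{2(t+2p\log n)}k}.$$

Condition on $X,Z,\Omega$ and the historical decisions. This fixes all the neighbor sets. By Assumptions 1 and 2(v), the $e_i(q')$ remain independent, centered and sub-Gaussian. By Lemma 1, (E2) fails with probability at most $2|\mathcal N|n^{2p}e^{-t-2p\log n}\le\alpha/3$.

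**(E3)** $\sum_{i=1}^nL(y_i)\le2nL_1/\alpha$.

By Markov's inequality, this fails with probability at most $\alpha/2$.

All three events hold with probability at least $1-\alpha$; assume that they do. Fix $q\in\mathbb Q$, choose $q'\in\mathcal N$ within $\alpha/n$ of it, and write $S=S(q)$. Set
$$D_i=\|(x_i,q_i)-(x,q)\|,\qquad \hat D_i=\|(\hat x_i,q_i)-(\hat x,q)\|.$$
The triangle inequality in $\mathbb R^2$ gives $|D_i-\hat D_i|\le\big|\|\hat x_i-\hat x\|-\|x_i-x\|\big|$. By (E1), there is a set $T$ of $k$ indices with $D_i\le h+1/n$. Since $S$ minimizes the sum of the $\hat D_i$ among sets of size $k$,
$$\frac1k\sum_SD_i\le\frac1k\sum_S\hat D_i+\Delta\le\frac1k\sum_T\hat D_i+\Delta\le\frac1k\sum_TD_i+2\Delta\le h+\frac1n+2\Delta.$$

Each $e_i$ is $(L(y_i)+L_1)$-Lipschitz. Therefore (E2) and (E3) give
$$\Big|\frac1k\sum_Se_i(q)\Big|\le\nu+\frac\alpha n\Big(\frac{2nL_1}{\alpha k}+L_1\Big)\le\nu+\frac{3L_1}k.$$
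Also $|f(x_i,q_i;q)-F_x(q)|\le L_2D_i$. Combining these estimates, for every $q\in\mathbb Q$,
$$|\hat F(q)-F_x(q)|\le L_2\Big(h+\frac1n+2\Delta\Big)+\nu+\frac{3L_1}k.$$
Since $\hat q$ maximizes $\hat F$, its regret is at most twice the right side. This is (6). $\square$

*Proof of Theorem 2.* For every $q$,
$$F_x(q)-F_x(\hat q)\le F_{\hat x}(q)-F_{\hat x}(\hat q)+2\sup|F_x-F_{\hat x}|.$$
Taking the supremum over $q$ proves (2).

Under Assumption 3, $\|\hat X-X\|_F\le\|\hat X\|_F+\|X\|_F\le2\sqrt m$. Each summand in $\Delta$ is at most $\|\hat x_i-x_i\|+\|\hat x-x\|$. By Cauchy–Schwarz and Assumption 3(ii) with $B=I$,
$$\Delta\le\frac{\|\hat X-X\|_F}{\sqrt k}+\|\hat x-x\|\le2(1+\sqrt\kappa)\sqrt{\frac mk}.$$

It remains to compare constants. Put $\Lambda=\frac{2p+\ell}{2d}\log n+C_2$, so that $\xi'=16L_2(\Lambda/(2ng^2))^{1/(2d)}$. Since $t\le2p\Lambda$ and $(2p)^{1/(2d)}\le2$,
$$2L_2h\le\beta/4+\xi'/4.$$
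Using $cn^\gamma\le k\le n$ and (5), the other terms of (6) total at most
$$\frac{2\sigma_1\sqrt{6p\log n}+2\sigma_1\sqrt{2t_0}+6L_1+10L_2(1+\sqrt\kappa)\sqrt m}{\sqrt k}
\le\frac{4\sqrt2\,\sigma_1}{\sqrt k}\big(\sqrt{2p\log n}+C_4\big)\le\frac{\xi''}2.$$
Adding the two bounds proves (7). Finally, if $\gamma\le1/2$, then $k-1\le c\sqrt n$. As $\Lambda\ge c^2$, we get $\beta\le8L_2(c^2/(ng^2))^{1/(2d)}\le\xi'$. $\square$

### A.2 PROOF OF THE TWO-TERM FORM

*Proof of Proposition 1.* We have $\|x_i\|^2\le m/n$ almost surely. Otherwise all $n$ i.i.d. rows would violate this together with positive probability, contradicting $\|X\|_F^2\le m$. The same bound holds for $x$, which lies in the support.

Let $s\ge\sigma_{\min}(\hat A)$ be the $m$th singular value of $\hat A$. The constraint in (1) gives $s\sqrt m\le\|\hat A\|_F\le\gamma_0$, and bounds each row of $\hat A$ by $\gamma_0/\sqrt N$. By the singular value decomposition,
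$$\|\hat x_i\|,\ \|\hat x\|\le\frac{\gamma_0}{s\sqrt N}. \tag{8}$$
Thus both distances in each summand of $\Delta$ lie in $[0,2\gamma_0/(s\sqrt n)]$. It follows that
$$2L_2\Big(\frac1n+2\Delta\Big)\le\frac{10L_2\gamma_0}{s\sqrt n}\le\frac{10KL_2\,\alpha_{sp}(A)\,\sigma_{\max}(A)}{\sigma_{\min}(\hat A)}\sqrt{\frac rn}\le\varphi_{b,r}.$$
The last step uses $b^2\log b/|\Omega|\ge b\log b/N\ge1/n$ and
$$\sigma_2^2\ge\operatorname{Var}(Z_{ij}\mid A)=G''(A_{ij})\ge e^{-\eta\|A\|_{\max}}.$$
The remaining terms of (6) are bounded as in the proof of Theorem 2, now without the $L_2$ term of $C_4$. $\square$

### A.3 PROOF OF SECTION 5

*Proof of Proposition 2.* Let the first $n$ rows of $U\in\mathbb R^{N\times b}$ be i.i.d. uniform on $[1/2,1]^b$, and let the last row be a fixed point of this cube. Set $A=U/(2\sqrt N)$. For $n\ge b$, this matrix has rank $b$ almost surely, with $\alpha_{sp}(A)\le2$ and $\sigma_{\max}(A)\le\sqrt b/2$.

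Take $Z_{ij}\in\{-1,1\}$ with $G=\log\cosh$, so that $\eta=2$ and $\sigma_2=1$. Let $\Omega$ be the set of entries hit by $Nb$ independent uniform draws, and fix any $\gamma_0>0$. The source also imposes its Assumption 2 on the proxies. In both examples it holds after recoding them as $0/1$. Some recoding is unavoidable, since no $[0,1]$-valued family has $G''(0)\ge1$.

**Lemma 2** *With probability tending to one, the $b$th singular value of $\hat A$ exceeds a positive constant, and $\varphi_{b,r}=\mathcal O(n^{-1/2})$.*

*Proof of Lemma 2.* Limits of random quantities are in probability. By inclusion–exclusion, any $j$ specified entries are all observed with probability tending to $(1-e^{-1})^j$. Let $I$ index the fully observed rows. Chebyshev's inequality gives $|\Omega|/(Nb)\to1-e^{-1}$ and $|I|/N\to(1-e^{-1})^b$. In particular, $\lambda$ converges to a constant. It also gives $Z_I^\top Z_I/|I|\to I_b$, because the rows are independent and $\mathbb E Z_{ij}Z_{ij'}=\mathcal O(1/N)$ for $j\ne j'$.

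Put $\tau=\gamma_0/\sqrt{Nb}$. For $|a|\le\tau\le1/2$, the loss $\log\cosh a-Z_{ij}a$ exceeds its value at $\tau Z_{ij}$ by at least $|a-\tau Z_{ij}|/2$. In (1), compare $\hat A$ with the matrix equal to $\tau Z$ on $\Omega$ and zero elsewhere, whose nuclear norm is at most $\sqrt b\,\gamma_0$. This yields
$$\sum_\Omega|\hat A_{ij}-\tau Z_{ij}|^2\le2\tau\sum_\Omega|\hat A_{ij}-\tau Z_{ij}|\le4\tau\lambda\sqrt b\,\gamma_0\to0.$$
Deleting rows cannot increase singular values. Hence the $b$th singular value of $\hat A$ is at least that of $\tau Z_I$ minus $o(1)$, and the latter tends to $\gamma_0(1-e^{-1})^{b/2}/\sqrt b$. The bound on $\varphi_{b,r}$ follows from its definition. $\square$

***Part (a).*** Take $X=U$, $V=I_b/(2\sqrt N)$ and $\mathbb Q=\{0,1\}$. Let the historical decisions be fair coins independent of $U$. Set $y=4x^{(1)}-3$, where $x^{(1)}$ is the first confounder, and $\pi(q;y)=qy$.

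Assumption 2 holds with constants independent of $n$. For large $n$, so does Assumption 3(ii), because $\|\hat x-x\|\le1+\sqrt b$ and $\|\hat X-XB\|_F\ge\sqrt{Nb}/2-\sqrt b$.

For $x=(1/2,\dots,1/2)$ the optimal decision is $0$, and for $x=(1,\dots,1)$ it is $1$. The wrong decision has regret $1$ in both cases. The two laws of the observed data differ only in the last row of $Z$, so their total variation distance is $\mathcal O(N^{-1/2})$. The two error probabilities of any decision rule therefore sum to at least $1-o(1)$. Choosing the worse case for each $n$ and applying Lemma 2 proves (a).

***Part (b).*** Take $X=A$ and $V=I_b$, so that $\|X\|_F^2\le b/4$ and $\|\hat X-XB\|_F\ge\sqrt b/2$. By (8) and Lemma 2, $\|\hat x-x\|=\mathcal O(n^{-1/2})$ with probability tending to one. This gives Assumption 3(ii).

Put $d=b+1$, $\delta=(k/(4n))^{1/d}$ and $\mathbb Q=\{0,\delta\}$. Independently of $U$, draw $q_i=\delta$ with probability $\delta^d$. Set $y_i=q_i$ and $\pi(q;y)=y-q/2$, so that $F_x(q)=q/2$.

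In Assumption 2, only (iv) needs checking. For large $n$, the confounders are uniform on a cube of diameter at most $\delta$. Shrinking that cube toward $x$ shows that a ball of radius $\epsilon\le\delta$ about $(x,q)$ has mass at least $\delta^d(\epsilon/\delta)^b\ge\epsilon^d$. A ball of radius $2\delta$ has mass one. Thus $g=2^{-d}$ works.

The number of indices with $q_i=\delta$ is binomial with mean $k/4$, so it is below $k/2$ with probability tending to one. On that event, $\hat F(\delta)<0\le\hat F(0)$, whichever neighbors are selected. Hence $\hat q=0$ and
$$\mathcal R_3=\delta/2\asymp\beta\asymp n^{-(1-\gamma)/d}.$$
For $\gamma>1/2$ we have $(1-\gamma)/d<1/(2d)<\gamma/2<1/2$. Together with Lemma 2, this shows that $(\xi_{\alpha,p,b}+\varphi_{b,r})/\beta\to0$ in probability. $\square$
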